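\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\pw}[1]{\left\lfloor #1\right\rfloor_2}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Distributed Mean Estimation along a Chain:\\ Accuracy vs Communication for Exchangeable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the averaging of $n$ vectors in $[0,1]^d$ by nodes arranged in a chain, as in ring all-reduce. Each node passes one message of $b$ bits per coordinate to its successor. Rounding the running sum at every hop gives mean squared error of order $\min\{2^{-b},n4^{-b}\}$ per coordinate, against $4^{-b}$ for a single link. We show that almost all of this loss can be avoided if the vectors are exchangeable, with no other knowledge of their distribution. Our protocol computes the least significant bits of the sum first and has error $O(\Lambda 4^{-b})$, where $\Lambda=s\min\{s,\log(1+n/s)\}$ and $s=1+(b-\frac12\log n)_+$. In particular, $\Lambda\le(b+1)^2$ however long the chain is. For $d=1$ we prove a matching lower bound for all $n$ and $b$. It follows that the minimax error of estimating a bounded mean from $n$ samples with a clocked $w$-state memory is $\Theta(1/n+1/w^2)$. The lower bound technique also determines the exponent of the number of states needed for the coin problem.
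\end{abstract}

\section{Introduction}

Nodes $1,\dots,n$ hold vectors $X_1,\dots,X_n\in[0,1]^d$, and a server wants to know
\[X\eqdef\frac1n\sum_{i=1}^nX_i .\]
The nodes form a chain. Each combines the message of its predecessor with its own vector and forwards $b$ bits per coordinate, and the last message goes to the server. Every coordinate takes such a route in the reduce phase of ring all-reduce \cite{PY}.

The obvious approach is to forward the running sum, rounded to $b$ bits. The sum ranges over $[0,n]$ and is rounded $n$ times, which gives a mean squared error (MSE) per coordinate of order
\begin{equation}\label{eq:base}
\min\{2^{-b},\,n4^{-b}\}.
\end{equation}
A single node that knew $X$ could transmit it with MSE of order $4^{-b}$. We ask how much of the difference is unavoidable.

\subsection{Background and Contributions}

Kone\v{c}n\'y and Richt\'arik \cite{KR} and Suresh et al.\ \cite{SYKM} studied the trade-off between accuracy and communication on a star network, for arbitrary vectors. The motivation in \cite{KR} is the reduce-all step of distributed learning. There the distribution of the vectors is unknown and keeps changing, so the parametric models of distributed statistics \cite{ZDJW} do not apply.

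In large-scale training this step is usually carried out over many hops, and the repeated compression of partial sums is a recognized obstacle \cite{DynamiQ}. Its information-theoretic limits have been studied for independent Gaussian vectors of \emph{known} mean \cite{SE,YGK}. In that model the partial sums are of size $\sqrt n$ rather than $n$, which offsets the $n$ roundings. When the mean is unknown, one could estimate a center at the first nodes and subtract it, in the spirit of the node centers of \cite{KR}. But the center must then travel with the sum, and it costs as many bits as it saves.

In this paper we assume only that the vectors are \emph{exchangeable}: their joint law does not depend on the order of the nodes. This holds for gradients of independently sampled minibatches, whatever the model and the data set. It also holds for arbitrary vectors visited in random order. Put
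\begin{equation}\label{eq:Lambda}
s\eqdef1+\left(b-\tfrac12\log n\right)_+,\qquad
\Lambda=\Lambda(n,b)\eqdef s\cdot\min\left\{s,\ \log\left(1+\frac ns\right)\right\},
\end{equation}
with logarithms to base 2. Our results are as follows.

\begin{enumerate}
\item \emph{Errors need hardly accumulate.} For every $n,d,b$ there is a protocol with MSE $O(\Lambda4^{-b})$ per coordinate (Theorem~\ref{thm:upper}). For $b\le\frac12\log n$ this is $O(4^{-b})$, the square of \eqref{eq:base}, and the chain is as good as a single link. For every $b$ it is within $\log(b+1)+O(1)$ bits of a single link.

\item \emph{The exact order of the trade-off.} For $d=1$, every protocol has MSE $\Omega(\Lambda4^{-b})$, for all $n$ and $b$ (Theorem~\ref{thm:lower}). Exchangeability is essential, as without it \eqref{eq:base} cannot be improved (Section~\ref{sec:without}).

\item \emph{Estimation with finite memory.} A chain is the same thing as a one-pass algorithm with a clock and $w=2^b$ states. Without a clock, the best MSE for the bias of a coin is $\Theta(1/w)$ even as $n\to\infty$ \cite{LR}. A clock has long been known to help in this limit \cite{Cover,Wagner}; see \cite{BOS} for a survey. We obtain the finite-sample rate $\Theta(1/n+1/w^2)$ (Corollary~\ref{cor:stat}), which to our knowledge is new. Thus $\sqrt n$ states suffice for the accuracy of the sample mean.

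\item \emph{The sign of the mean.} Distinguishing coins of bias $\pm n^{-a}$ in one pass takes $O(\log n)$ states if $a<1/3$, and $n^{\Omega(1)}$ states if $a>1/3$ \cite{BGW,BGZ}. We show that for $1/3<a<1/2$ the number is $n^{3a-1+o(1)}$ (Theorem~\ref{thm:coin}). We are not aware of an earlier determination of this exponent.
\end{enumerate}

The protocol rests on one observation. If $r$ nodes remain, their data determine the sum to within about $n/\sqrt r$, so the higher bits need not be carried yet. The message therefore holds a window of bits of the running sum. The window starts at the low end and moves up by one position whenever the number of remaining nodes falls by a factor of four.

Several ingredients come from earlier work. Modular quantization with side information is used for mean estimation in \cite{Davies,MST}, and different machines supply different digits in \cite{CW}. Recovering a number from noisy residues at doubling scales, lowest digit first, is the idea of Kitaev's phase estimation \cite{Kitaev}. In the lower bound, the additivity of losses along the chain is the distortion accumulation identity of Yang, Grover and Kar \cite{YGK}. The idea that few states are available near any one parameter value was used by Jain and Tyagi \cite{JT} for machines without a clock. Our potential function is analyzed by a contact-set argument of the kind used for elliptic equations \cite{CC}.

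\subsection{Outline}

Section~\ref{sec:model} defines the model. Section~\ref{sec:protocol} describes the protocol, and Section~\ref{sec:analysis} bounds its cost and error. Section~\ref{sec:examples} discusses special cases. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:further} gives two more applications of the technique and lists what remains open.

\section{Protocols on a Chain}\label{sec:model}

Throughout, $S_t\eqdef X_1+\dots+X_t$, and $c,C>0$ are absolute constants whose values may change from line to line.

\begin{definition}[Protocol]
A \emph{$b$-bit protocol}, for an integer $b\ge1$, consists of encoders $\alpha_1,\dots,\alpha_n$ and a decoder $\gamma$. Node $t$ sends $M_t=\alpha_t(M_{t-1},X_t)\in\{0,1\}^{bd}$, where $M_0$ is constant, and the server outputs $Y=\gamma(M_n)$. All these maps may depend on shared or private randomness independent of the data.
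\end{definition}

\begin{definition}[Minimax Error]
We write
\[\cE(n,d,b)\eqdef\inf\ \sup\ \frac1d\,\E\|Y-X\|^2,\]
where the infimum is over $b$-bit protocols and the supremum is over exchangeable laws of $X_1,\dots,X_n\in[0,1]^d$.
\end{definition}

\emph{Stochastic rounding} of $x$ to the grid $\delta\Z$ returns one of the two adjacent grid points, with expectation $x$. Its variance is at most $\min\{\delta^2/4,\delta|x|\}$.

\begin{example}[Rounded Running Sum]\label{ex:base}
Let $\delta=n/(2^b-1)$. Each node stochastically rounds its entries to $\delta\Z$ and adds them to the running sum, which is capped at $n$. The MSE per coordinate is at most $\min\{\delta^2,\delta\}/n$, which is of order \eqref{eq:base}.
\end{example}

\begin{lemma}[Single Link]\label{lem:link}
$\cE(n,d,b)\ge4^{-b}/(2\pi e)$.
\end{lemma}

\begin{proof}
Give all nodes the same uniform point of $[0,1]^d$, and let $D=\frac1d\E\|Y-X\|^2$. Then $bd\ge I(X;Y)\ge-h(X-Y)\ge-\frac d2\log(2\pi eD)$, where $h$ is differential entropy.
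\end{proof}

We shall use two inequalities of Hoeffding \cite{Hoeffding}.
\begin{itemize}
\item[(H1)] If martingale differences lie, conditionally on the past, in intervals of lengths $a_i$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-2x^2/\sum_ia_i^2)$.
\item[(H2)] For exchangeable variables in $[0,1]$, the average of any fixed $m$ of them differs from the average of all by more than $x$ with probability at most $2\exp(-2mx^2)$. The mean square of the difference is at most $1/(4m)$.
\end{itemize}

\section{An Encoding Protocol with a Sliding Register}\label{sec:protocol}

The protocol treats coordinates separately, so let $d=1$. It uses private randomness only. The message contains a \emph{register} $R$, which holds an approximation of the running sum modulo some number $K$.

\subsection{Lifting a Residue}

Suppose that $R\in\R/K\Z$ and that we have a \emph{prediction} $P\in\R/2K\Z$. To \emph{lift $R$ at modulus $K$} is to replace it by whichever of its two preimages in $\R/2K\Z$ is nearer to $P$. This supplies one new leading bit.

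Let $T$ be the real number obtained by summing everything that has been added to the register, with no reduction and ignoring lifts. Call a lift \emph{good} if $P$ is within $K/16$ of $T$ in $\R/2K\Z$, and \emph{bad} otherwise. The next lemma shows that a bad lift does not spoil the higher bits.

\begin{lemma}[Stability]\label{lem:lift}
Suppose that initially $R\equiv T$, and that additions are interleaved with lifts. At the end $R\equiv T+e$, where $e=0$ if all lifts are good, and $|e|\le2K_*$ if the last bad lift is at modulus $K_*$.
\end{lemma}

\begin{proof}
Write $R\equiv T+e$ and consider a good lift at modulus $K$. The new register is within $K/2$ of $P$, so afterwards we can take $|e|\le9K/16$. If $|e|<7K/16$ beforehand, then $T+e$ is the preimage nearer to $P$, so $e$ does not change. This proves the first claim.

After the last bad lift we can take $|e|\le K_*$. The next lift, if there is one, is at modulus $2K_*$ and leaves $|e|\le9K_*/8$. Later lifts have $K\ge4K_*$, so they do not change $e$.
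\end{proof}

\subsection{Parameters}

Fix a power of two $w\ge\sqrt n$. Until Theorem~\ref{thm:upper}, the quantities $s$ and $\Lambda$ are given by \eqref{eq:Lambda} with $b=\log w$. Thus $s=1+\log(w/\sqrt n)$, which implies $ns\le w^2$.

Let $A\ge2^{10}$ be a power of two, an absolute constant fixed in Lemma~\ref{lem:bad}. Let $\pw{x}$ denote the largest power of two not exceeding $x$. Let $N$ be the power of two in $(8n,16n]$ and $m_0$ the (possibly fractional) power of four in $(n/32,n/8]$. Put
\[W=Aw,\qquad K_0=\min\left\{N,\pw{A\sqrt{ns}}\right\},\qquad K_j=2^jK_0,\qquad \delta_j=\frac{K_j}W,\qquad m_j=4^{-j}m_0.\]
Since $K_0\le W$, there is a $J\ge0$ with $K_J=\min\{W,N\}$. For $j\le J$ the number $\delta_j$ is a power of two and is at most 1. The product $m_jK_j^2$ does not depend on $j$, and
\begin{equation}\label{eq:mK}
m_jK_j^2\le\frac{A^2n^2\min\{s,n\}}8,\qquad\qquad m_jK_j^2\ge\frac{A^2n^2s}{128}\quad\text{if }K_0<N.
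\end{equation}

If $K_j<N$, then $K_j\le8n$, so \eqref{eq:mK} shows that $m_j$ is a positive integer. In this case let $t_j$ be the multiple of $2m_j$ in $(n-4m_j,\,n-2m_j]$. If $K_J=N$, let $t_J=n$. Put $t_{-1}=0$.

For $0\le j\le J$, \emph{stage $j$} consists of the nodes $t_{j-1}<i\le t_j$. It is nonempty and has at most $32m_j$ nodes. For $j<J$ it contains node $t_j-m_j$. Also $t_J\ge n/2$.

\subsection{First Phase: Adding}

During stage $j$ the register lies in $\delta_j\Z/K_j\Z$, a set of $W$ elements. It starts at zero. Each node stochastically rounds its input to $\delta_j\Z$ and adds the result to $R$. If $j<J$, two nodes of the stage do more after their addition.
\begin{enumerate}
\item Node $t_j-m_j$ computes $(t_j/m_j)R$ modulo $2K_j$ and rounds it to the nearest multiple of $K_j/32$. This \emph{tag} takes 64 values and is forwarded along with the register.
\item Node $t_j$ computes $P=(t_j/m_j)R-\text{tag}$ modulo $2K_j$, and lifts $R$. It then stochastically rounds $R$ to the grid $\delta_{j+1}\Z$ and discards the tag.
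\end{enumerate}
The products are well defined modulo $2K_j$ because $t_j/m_j$ is an even integer. The prediction extrapolates the last $m_j$ inputs to all $t_j$ inputs. It is read off from the register itself, so no second counter is needed.

If $K_J=N$, all nodes have now acted. Otherwise $K_J=W\le8n$, and the leading bits are still missing.

\subsection{Second Phase: Completing the Leading Bits}

This phase runs only if $W<N$. Write $t=t_J$. The remaining nodes add nothing to the register and serve only to predict $S_t$.

Node $t$ rounds $R$ to the nearest multiple of $\lambda\eqdef\pw{ns/w}\le w$. Then we perform steps $i=0,1,\dots$ until the modulus reaches $N$. Step $i$ is a lift at modulus $K=2^iW\le8n$. Put
\[g=\pw{\frac{K^2}{Ans(1+i)}},\qquad\nu=\lceil t/g\rceil,\]
and note that $g\le8K/A\le t$.

The register has $K/\lambda\ge1+i$ possible values. Divide them as evenly as possible into $1+i$ classes, and give each class its own \emph{slot} of $\nu$ consecutive unused nodes. In the slot belonging to the class of $R$, the message also carries a counter $P\in g\Z/2K\Z$, which starts at zero. Node $k$ of this slot adds $g$ to $P$ with probability $tX_k/(g\nu)$; this is a sparsifying encoder of the type in \cite{KR}. The last node of the slot lifts $R$ using $P$ and marks the step as done. In the other slots of the step, the message is forwarded unchanged.

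The slots ensure that, at any given node, only a fraction of the register values can be accompanied by a counter. There are enough nodes for all of them. Indeed $\nu\le2n/g$, so by \eqref{eq:mK} the phase uses at most
\[\sum_{i\ge0}\frac{4An^2s(1+i)^2}{4^iW^2}\le\frac{12An^2s}{W^2}\le2m_J\le n-t\]
nodes. Any nodes left over forward the message.

\subsection{Decoding}

In either case the server receives $R$ modulo $N$. It takes the representative in $[-N/2,N/2)$, clips it to $[0,t_J]$, and divides by $t_J$.

\section{Communication Cost and Estimation Error}\label{sec:analysis}

\begin{lemma}[Communication Cost]\label{lem:cost}
Each node sends one of at most $64Aw$ messages.
\end{lemma}

\begin{proof}
In the first phase there are $W$ register values and 64 tags. In step $i$ of the second phase, the message is a register waiting for its slot, a lifted register, or a register of the current class with a counter. The number of possibilities is at most
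\[\frac K\lambda+\frac{2K}\lambda+\frac{2K}{\lambda(1+i)}\cdot\frac{2K}g\le\frac{24n+8Ans}\lambda\le48w+16Aw.\qedhere\]
\end{proof}

The number $T$ includes the increments caused by rounding the register. Given the inputs, $T-S_t$ is a martingale during the first phase, and the squared ranges of its increments sum to at most $n+\sum_{j\le J}\delta_j^2\le3n$. By (H1), at any fixed moment of this phase,
\begin{equation}\label{eq:T}
\Prob(|T-S_t|>x)\le2\exp\left(-\frac{2x^2}{3n}\right).
\end{equation}
The second phase changes $T$ once, by at most $\lambda/2$.

\begin{lemma}[Bad Lifts]\label{lem:bad}
If $A$ is a large enough absolute constant, each lift of the first phase is bad with probability at most $16^{-s}$, and step $i$ of the second phase is bad with probability at most $16^{-s(1+i)}$.
\end{lemma}

\begin{proof}
Consider the lift ending stage $j$, and drop the index $j$. Let $B$ be the sum of the last $m$ inputs and $\tilde B$ the sum of their rounded values. Up to the error of the tag, which is at most $K/64$,
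\[P-T\equiv\frac tm(\tilde B-B)+\left(\frac tmB-S_t\right)+(S_t-T)\pmod{2K}.\]
Apply (H1), (H2) and \eqref{eq:T} to the three terms. Each exceeds $K/64$ in absolute value with probability at most $2\exp(-cmK^2/n^2)$. By \eqref{eq:mK}, this is at most $2\exp(-cA^2s)$.

Now consider step $i$ of the second phase. For each slot, let $B$ be the sum of its inputs and $\tilde B$ the total that its nodes would add to the counter if it were used. Then
\[\tilde B-T=\left(\tilde B-\frac t\nu B\right)+t\left(\frac B\nu-X\right)+(tX-S_t)+(S_t-T).\]
We have $\nu g^2\le2ng$ and $t^2/\nu\le ng$. By (H1) and (H2), each of the first two terms exceeds $K/80$ in absolute value with probability at most
\[2\exp\left(-\frac{cK^2}{ng}\right)\le2\exp(-cAs(1+i)).\]
Apart from a shift of at most $\lambda/2\le K/80$, each of the last two terms exceeds $K/80$ with probability at most $2\exp(-cK^2/n)\le2\exp(-c4^iA^2s)$. A union bound over the $1+i$ slots covers the slot that is used. The constants $c$ here do not depend on $A$, so both claims hold for large $A$.
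\end{proof}

\begin{lemma}[Mean Squared Error]\label{lem:mse}
For exchangeable inputs, $\E(Y-X)^2\le C\Lambda/w^2$.
\end{lemma}

\begin{proof}
Let $t=t_J$. The server receives $R\equiv T+e$, with $e$ as in Lemma~\ref{lem:lift} and $|T|\le3n$. If $|e|\le n$, the representative it takes is $T+e$. If $|e|>n$, clipping keeps the error below $|e|$. Hence
\[|Y-X|\le\frac{|e|+|T-S_t|}t+\left|\frac{S_t}t-X\right|.\]
Recall that $t\ge n/2$. We bound the contributions in turn.

\emph{Lifts.} By Lemmas~\ref{lem:lift} and~\ref{lem:bad},
\[\E e^2\le4\sum_{j<J}K_j^2\,16^{-s}+4\sum_{i\ge0}4^iW^2\,16^{-s(1+i)}\le Cw^216^{-s}\le\frac{Cn^2}{w^2}.\]
This suffices because $\Lambda\ge\min\{s,n\}\ge1$.

\emph{Rounding in the first phase.} At most $64m_j$ roundings use the grid $\delta_j\Z$. By \eqref{eq:mK}, the total variance is at most
\[\sum_{j\le J}16m_j\delta_j^2\le2(1+J)\min\{s,n\}\frac{n^2}{w^2}.\]
If $K_0=N$, then $J=0$. Otherwise $J\le\log(W/K_0)\le s$ and $J\le\log(N/K_0)\le\frac12\log(n/s)$. In both cases $(1+J)\min\{s,n\}\le2\Lambda$.

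\emph{The second phase.} If this phase runs, then $w<n$, so $s\le1+\frac12\log n$ and $s^2\le C\Lambda$. Rounding to the grid $\lambda\Z$ therefore contributes at most $\lambda^2\le C\Lambda n^2/w^2$. Finally, (H2) applied to the last $n-t<4m_J$ inputs gives
\[\E\left(\frac{S_t}t-X\right)^2\le\frac{n-t}{4t^2}\le\frac{4m_J}{n^2}\le\frac s{w^2}.\qedhere\]
\end{proof}

\begin{theorem}[Achievable Error]\label{thm:upper}
For all $n,d,b\ge1$,
\[c\,4^{-b}\le\cE(n,d,b)\le C\,\Lambda(n,b)\,4^{-b}.\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:link}. For the upper bound, put $w=2^b/(64A)$. If $w<1$, a constant output suffices. If $w^2\ge n$, apply Lemmas~\ref{lem:cost} and~\ref{lem:mse} to each coordinate, noting that $\Lambda$ is nondecreasing in $b$. If $1\le w^2<n$, run the protocol on the first $w^2$ nodes, for which $\Lambda=1$, and forward the result. By (H2), ignoring the other nodes adds $O(1/w^2)$ to the error.
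\end{proof}

\section{Examples}\label{sec:examples}

We begin with the statistical problem, in which the target is the mean of the underlying distribution.

\begin{corollary}[Samples vs Memory]\label{cor:stat}
Let $X_1,\dots,X_n$ be independent samples from an unknown distribution on $[0,1]^d$ with mean $\mu$. The minimax value of $\frac1d\E\|Y-\mu\|^2$ over $b$-bit protocols is $\Theta(1/n+4^{-b})$, uniformly in $n,d,b$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\min\{b,1+\lfloor\frac12\log n\rfloor\}$ bits, so that $\Lambda\le4$, and use $\frac1d\E\|X-\mu\|^2\le1/(4n)$. The lower bound $c/n$ holds even without a communication constraint. The lower bound $c4^{-b}$ follows by considering point masses, as in Lemma~\ref{lem:link}.
\end{proof}

\begin{example}[Negligible Compression Error]
Theorem~\ref{thm:upper} gives $n\,\cE(n,d,b)\le Cs^24^{-s}$ for $b\ge\frac12\log n$. The compression error is therefore $o(1/n)$ as soon as $b-\frac12\log n\to\infty$, and by Lemma~\ref{lem:link} only then. The bound \eqref{eq:base} requires $b-\log n\to\infty$.
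\end{example}

\begin{example}[Ring All-reduce]
Each coordinate may start at its own position on a ring, since rotating the order of the nodes preserves exchangeability. Once it has visited every node, circulate the final message. All nodes then hold the same estimate, with MSE $O(\Lambda4^{-b})$ per coordinate, and each link has carried at most $2b$ bits per coordinate.
\end{example}

Table~\ref{tbl} compares the two data models across the range of budgets.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Bits & Arbitrary inputs & Exchangeable inputs\\
\hline
$b\le\frac12\log n$ & $2^{-b}$ & $4^{-b}$\\
$b=\frac12\log n$ & $n^{-1/2}$ & $n^{-1}$\\
$b=\log n$ & $n^{-1}$ & $n^{-2}\log^2n$\\
$\log n\le b\le n$ & $n4^{-b}$ & $b\log(1+n/b)\,4^{-b}$\\
$b\ge n$ & $n4^{-b}$ & $n4^{-b}$\\
\hline
\end{tabular}
\caption{Order of the MSE per coordinate. Every entry is achievable for all $d$ and optimal for $d=1$.}
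\label{tbl}
\end{table}

\section{Optimality of the Encoder}\label{sec:lower}

We now show that the factor $\Lambda$ is necessary for $d=1$. From here on, $w=2^b$ is the number of messages. The argument has two parts. Under any one input distribution, a node that effectively uses $k\ge\sqrt n$ messages loses about $n/k^2$ in squared error, on average over a long enough window of nodes. Near the end of the chain, different distributions must use almost disjoint sets of messages, so $k$ is much smaller than $w$.

\subsection{A Potential Function}

Fix $\sigma>0$. For a bounded random variable $Z$ of mean zero, define
\[F_Z(y)=\E(Z-y)_+,\qquad G_Z(x)=\max_y\left\{F_Z(y)-\frac{(x-y)^2}{2\sigma}\right\},\qquad\Phi(Z)=\int_\R(G_Z-G_0)\,dx.\]
Here $G_0(x)=(\sigma/2-x)_+$ corresponds to $Z=0$. The function $F_Z$ is 1-Lipschitz and agrees with $F_0$ outside a bounded set, so the integrand has bounded support. The potential behaves like a variance that can grow only where the density of $Z$ is small.

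\begin{lemma}[Potential]\label{lem:pot}
Let $U$ be a conditional expectation of $Z$. Then $F_Z\ge F_U$ and $\int(F_Z-F_U)=\frac12\E(Z-U)^2$. Moreover:
\begin{itemize}
\item[(i)] $\Phi(U)\le\Phi(Z)$.
\item[(ii)] If $Z$ has a bounded density $f$, then $\Phi(Z)-\Phi(U)\le\int_{\{f\le1/\sigma\}}(F_Z-F_U)$.
\item[(iii)] If $U$ has a density bounded by $1/(2\sigma)$, then $\Phi(Z)-\Phi(U)\ge\frac14\E(Z-U)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Jensen's inequality gives $F_Z\ge F_U$, and hence (i). The integral identity follows from $\int(F_Z-F_0)=\frac12\E Z^2$.

For (ii), let $\psi(y)=y+\sigma\Prob(Z>y)$. This function is Lipschitz, with $\psi'=1-\sigma f$ almost everywhere. The expression maximized in $G_Z(x)$ has derivative $(x-\psi(y))/\sigma$ in $y$. So a maximizer $y$ satisfies $\psi(y)=x$, and $\psi'(y)\ge0$ if the derivative exists.

Let $\Gamma$ be the closed set of points that are maximizers for some $x$. Almost everywhere on $\Gamma$ we have $0\le\psi'\le1$ and $f\le1/\sigma$. For every $x$ there is a maximizer $y\in\Gamma\cap\psi^{-1}(x)$, and it satisfies $G_Z(x)-G_U(x)\le F_Z(y)-F_U(y)$. The area formula now gives
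\[\Phi(Z)-\Phi(U)\le\int_\Gamma(F_Z-F_U)\,|\psi'|\le\int_{\{f\le1/\sigma\}}(F_Z-F_U).\]

For (iii), define $\psi$ from $U$ instead. Now $\psi'\ge1/2$, so $\psi$ is a bijection and $y$ is the maximizer in $G_U(\psi(y))$. Therefore $G_Z(\psi(y))-G_U(\psi(y))\ge F_Z(y)-F_U(y)$. Multiply by $\psi'(y)$ and integrate.
\end{proof}

\subsection{Loss under a Fixed Distribution}

For $\theta\in[1/4,3/4]$, let $P_\theta$ be the law of $(B+V)/2$, where $B$ is Bernoulli$(\theta)$ and $V$ is independent and uniform on $[0,1]$. Its mean is $\theta/2+1/4$, its variance is at least $1/16$, and its density lies in $[1/2,3/2]$ on $[0,1]$.

Run a deterministic protocol on independent samples from $P_\theta$. Let $\xi_t=X_t-\E X_t$ and $\bar S_t=S_t-\E S_t$, and put
\[U_t=\E[\bar S_t\mid M_t],\qquad Z_t=U_{t-1}+\xi_t,\qquad\ell_t=\E(Z_t-U_t)^2.\]
By independence, $Z_t=\E[\bar S_t\mid M_{t-1},X_t]$, and so $U_t=\E[Z_t\mid M_t]$. Pythagoras' theorem gives the accumulation identity of \cite{YGK},
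\begin{equation}\label{eq:acc}
\E(\bar S_t-U_t)^2=\ell_1+\dots+\ell_t.
\end{equation}
In particular, every estimate of $S_n$ from $M_n$ has MSE at least $\sum_t\ell_t$. Let $f_t$ be the density of $Z_t$.

\begin{lemma}[One Hop]\label{lem:hop}
For every $\sigma>0$, $\ \Phi(U_t)-\Phi(U_{t-1})\le\frac12\Prob(f_t(Z_t)\le1/\sigma)$.
\end{lemma}

\begin{proof}
We have $F_{Z_t}(y)-F_{U_{t-1}}(y)=\E\,\chi(y-U_{t-1})$, where $\chi=F_{\xi_t}-F_0$. The function $\chi$ vanishes outside the interval supporting $\xi_t$, and it is at most $\frac12\E|\xi_t|\le1/4$. Hence $\chi$ is at most half the density of $\xi_t$, and $F_{Z_t}-F_{U_{t-1}}\le f_t/2$. Apply Lemma~\ref{lem:pot}(i) to $(Z_t,U_t)$ and Lemma~\ref{lem:pot}(ii) to $(Z_t,U_{t-1})$.
\end{proof}

\begin{lemma}[Loss in a Window]\label{lem:window}
There is an absolute constant $C_1$ with the following property. Let $I=\{u+1,\dots,u+r\}$ with $n/2\le u<u+r\le n$, and let $D\ge\sum_{t\le n}\ell_t$. For all sets of messages $\cA_t$ and all $\varepsilon>0$,
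\[\frac1{32}\le\frac Dr+\frac1r\sum_{t\in I}\left(\Prob(M_t\notin\cA_t)+\frac{C_1\varepsilon|\cA_t|}{\sqrt n}+\frac{\ell_t}{\varepsilon^2}\right).\]
\end{lemma}

\begin{proof}
The density of $\bar S_u$ is at most twice the largest atom of a Binomial$(u,\theta)$ variable, which is $O(1/\sqrt n)$. So we can take $\sigma=2\sqrt n/C_1$ such that this density is at most $1/(2\sigma)$.

Lemma~\ref{lem:pot} and \eqref{eq:acc} give
\[\Phi(U_u)\le\Phi(\bar S_u),\qquad\Phi(U_{u+r})\ge\Phi(\bar S_{u+r})-\frac D2,\qquad\Phi(\bar S_{u+r})-\Phi(\bar S_u)\ge\frac r{64}.\]
Summing Lemma~\ref{lem:hop} over $I$, we obtain
\[\sum_{t\in I}\Prob(f_t(Z_t)\le1/\sigma)\ge\frac r{32}-D.\]

If $M_t\in\cA_t$ and $|Z_t-U_t|\le\varepsilon$, then $Z_t$ lies in a fixed set of Lebesgue measure at most $2\varepsilon|\cA_t|$. Together with Markov's inequality, this gives
\[\Prob(f_t(Z_t)\le1/\sigma)\le\Prob(M_t\notin\cA_t)+\frac{2\varepsilon|\cA_t|}\sigma+\frac{\ell_t}{\varepsilon^2}.\qedhere\]
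\end{proof}

\subsection{Dividing the Messages among Distributions}

The \emph{overlap} of two laws $P,P'$ is $\int\min\{dP,dP'\}$. It is at least $\frac12\exp(-\mathrm{KL}(P\|P'))$, with the divergence in nats \cite[Lemma 2.6]{Tsybakov}.

\begin{lemma}[Disjoint Message Sets]\label{lem:disjoint}
Fix a deterministic protocol, a node $t$, and product laws $\Prob_1,\dots,\Prob_q$ on $[0,1]^n$. Suppose that $\E_{i+1}S_t-\E_iS_t\ge32\sqrt n$ for all $i<q$, and that any two of the laws of $(X_{t+1},\dots,X_n)$ have overlap at least $\kappa$. Let $D_i=\E_i(nY-S_n)^2$. Then there are disjoint sets of messages $\cA^1,\dots,\cA^q$ with
\[\frac1q\sum_i\Prob_i(M_t\notin\cA^i)\le\frac1{256}+\frac1{16\kappa n}\cdot\frac1q\sum_iD_i.\]
\end{lemma}

\begin{proof}
Let $H_i$ be the interval of radius $8\sqrt n$ around $\E_iS_t$. By Chebyshev's inequality, $\Prob_i(S_t\notin H_i)\le1/256$. Put $Q_i(m)=\Prob_i(M_t=m,\ S_t\in H_i)$, and place each message $m$ in one set $\cA^i$ for which $Q_i(m)$ is largest. Then
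\begin{equation}\label{eq:assign}
\Prob_i(M_t\notin\cA^i)\le\frac1{256}+\sum_{j\ne i}\sum_m\min\{Q_i(m),Q_j(m)\}.
\end{equation}

The quantity $\hat S=nY-(S_n-S_t)$ is a function of $M_t$ and $x=(X_{t+1},\dots,X_n)$, and $x$ is independent of $(M_t,S_t)$. Hence
\[D_i\ge\sum_mQ_i(m)\int\operatorname{dist}\big(\hat S(m,x),H_i\big)^2\,d\Prob_i(x).\]
For $i\ne j$, the intervals $H_i$ and $H_j$ are at least $16|i-j|\sqrt n$ apart. So the squared distances from any point to them sum to at least $128(i-j)^2n$, and
\[D_i+D_j\ge128(i-j)^2n\kappa\sum_m\min\{Q_i(m),Q_j(m)\}.\]
Substitute this into \eqref{eq:assign}, average over $i$, and use $\sum_{j\ne i}(i-j)^{-2}<4$.
\end{proof}

\subsection{The Optimal Trade-off}

\begin{theorem}[Minimax Error on a Chain]\label{thm:lower}
For all $n,b\ge1$,
\[c\,\Lambda(n,b)\,4^{-b}\le\cE(n,1,b)\le C\,\Lambda(n,b)\,4^{-b}.\]
The lower bound holds already for independent and identically distributed inputs.
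\end{theorem}

\begin{proof}
Only the lower bound remains. By Lemma~\ref{lem:link}, we may assume that $\Lambda$ exceeds any given constant. Since $\Lambda\le\min\{s^2,2n\}$, both $s$ and $n$ are then large.

Let $\theta$ be uniform on $\{\frac14+128i/\sqrt n:0\le i<Q\}$, where $Q=\pw{\sqrt n/256}$. Given $\theta$, draw the inputs independently from $P_\theta$. By fixing its randomness, we may assume that the protocol is deterministic. Let $D=\E(nY-S_n)^2$, and let $\bar\ell_t$ be the average of $\ell_t$ over $\theta$. By \eqref{eq:acc}, $D\ge\sum_t\bar\ell_t$.

We must show that $D\ge c\Lambda n^2/w^2$. Since $n^2/w^2=4^{1-s}n$, we may assume that
\begin{equation}\label{eq:Dsmall}
D\le s^24^{1-s}n\le2^{-s}n/128.
\end{equation}

Let $r$ be a power of two with $\max\{1,2^{-s}n\}\le r\le n/4$, and let $I_r=\{n-2r+1,\dots,n-r\}$. Split the values of $\theta$ into groups of $q$ consecutive values, where
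\[q=\min\left\{Q,\ \pw{\tfrac1{512}\sqrt{ns/r}}\right\}\ge1,\qquad\text{so that}\qquad q^2\ge c\,n\min\{1,s/r\}.\]
Within a group, $|\theta-\theta'|\le\frac14\sqrt{s/r}$, and hence
\[\mathrm{KL}(P_\theta\|P_{\theta'})\le\tfrac{16}3(\theta-\theta')^2\le\frac s{3r}.\]
Fewer than $2r$ nodes follow any $t\in I_r$, so within a group the laws of their inputs have overlap at least $\kappa=2^{-s-1}$. Also $t\ge n/2$, so consecutive values of $\theta$ give means of $S_t$ that differ by at least $32\sqrt n$.

Apply Lemma~\ref{lem:disjoint} to each group and each $t\in I_r$, and use \eqref{eq:Dsmall}. We obtain sets $\cA_t(\theta)$ whose size is at most $w/q$ on average over $\theta$, and for which $\Prob(M_t\notin\cA_t(\theta))\le1/128$.

Now apply Lemma~\ref{lem:window} for each $\theta$, with $\varepsilon=q\sqrt n/(128C_1w)$, and average over $\theta$. Since $D/r\le1/128$, each of the first three terms on the right contributes at most $1/128$. Therefore
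\[\sum_{t\in I_r}\bar\ell_t\ge\frac{r\varepsilon^2}{128}\ge c\,\frac{n^2}{w^2}\min\{r,s\}.\]
The windows $I_r$ are disjoint, so
\[D\ge c\,\frac{n^2}{w^2}\sum_r\min\{r,s\}.\]

If $s\ge n/64$, the largest $r$ contributes at least $n/64\ge c\Lambda$ to the sum. If $s<n/64$, there are at least $\min\{s,\log(n/s)\}-3$ admissible values $r\ge s$. Each contributes $s$, so the sum is again at least $c\Lambda$.
\end{proof}

\section{Further Considerations}\label{sec:further}

\subsection{Dropping Exchangeability}\label{sec:without}

The lemmas of Section~\ref{sec:lower} show that the gain in Theorem~\ref{thm:upper} comes from exchangeability. For $b\ge\log n$, a single change of distribution along the chain removes all of it.

\begin{corollary}[Two Groups of Nodes]\label{cor:two}
Let $d=1$ and $4\mid n$. Suppose that the first $n/2$ nodes hold the same unknown value, and the others hold independent uniform values. Then every $b$-bit protocol has worst-case MSE at least $c\min\{1/n,\,n4^{-b}\}$.
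\end{corollary}

\begin{proof}
Draw the common value uniformly from the $q\ge\sqrt n/64$ multiples of $64/\sqrt n$ in $[0,1]$, and fix the randomness of the protocol. Suppose that $D=\E(nY-S_n)^2\le n/512$. For each of the last $r=n/4$ nodes, Lemma~\ref{lem:disjoint} with $\kappa=1$ gives sets of average size at most $w/q$ that are missed with probability at most $1/128$. Given the common value, apply Lemma~\ref{lem:window} to the second half of the chain, with $\theta=1/2$ and $\varepsilon=q\sqrt{n/2}/(128C_1w)$. Averaging gives $D\ge r\varepsilon^2/128\ge cn^3/w^2$.
\end{proof}

For arbitrary inputs, form $n'=4\lfloor\min\{n,w\}/4\rfloor$ blocks of $\lfloor n/n'\rfloor$ consecutive nodes. Give the nodes of each block a common value, and give any remaining nodes zero. Corollary~\ref{cor:two}, applied to the blocks, yields MSE at least $c\min\{n,w\}/w^2$. (If $\min\{n,w\}<4$, use Lemma~\ref{lem:link} instead.) This matches Example~\ref{ex:base}.

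\subsection{Estimating Only the Sign}

In the \emph{coin problem}, the inputs are independent Bernoulli$(\theta)$ bits with $\theta=\frac12\pm\beta$ and $0<\beta\le1/4$. The server must identify the sign with probability at least $2/3$. The output is now a single bit, so only the losses along the chain matter. Here the number $w$ of messages need not be a power of two.

\begin{theorem}[Coin Problem]\label{thm:coin}
For any protocol with $w$ messages and binary output, run on $n$ independent Bernoulli$(\theta)$ bits with $\theta\in[1/4,3/4]$,
\[\left|\frac d{d\theta}\Prob_\theta(Y=1)\right|\le12\,(nw)^{1/3}.\]
Hence the coin problem requires $w\ge c/(n\beta^3)$. For $\beta=n^{-a}$ with $1/3<a<1/2$ fixed, the least possible $w$ is $n^{3a-1+o(1)}$.
\end{theorem}

\begin{proof}
It suffices to treat deterministic protocols. Call the bits $B_t$, and regard the protocol as acting on samples $X_t=(B_t+V_t)/2$ from $P_\theta$ while ignoring $V_t$.

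The variable $U_{t-1}$ takes at most $w$ values, so $Z_t$ is supported on a set of measure at most $w$. Thus $\Prob(f_t(Z_t)\le1/\sigma)\le w/\sigma$, and Lemma~\ref{lem:hop} gives
\[\Phi(U_n)\le\frac{nw}{2\sigma}\qquad\text{for every }\sigma>0.\]
Take $\sigma=\E(U_n)_+$, assuming that this is positive. For $0\le x\le\sigma$ we have $G_{U_n}(x)\ge F_{U_n}(x)\ge\sigma-x$. Since $G_{U_n}\ge G_0$ everywhere, $\Phi(U_n)\ge\sigma^2/2-\sigma^2/8$. It follows that $\E(U_n)_+\le(4nw/3)^{1/3}$, and so
\[\left|\frac d{d\theta}\Prob_\theta(Y=1)\right|=\frac{|\operatorname{Cov}(Y,\sum_tB_t)|}{\theta(1-\theta)}=\frac{2\,|\E[YU_n]|}{\theta(1-\theta)}\le\frac{32}3\,\E(U_n)_+\le12\,(nw)^{1/3}.\]
Integrating over $[\frac12-\beta,\frac12+\beta]$ gives the lower bound on $w$. The matching protocol is built from that of \cite{BGZ} in Appendix~\ref{app}.
\end{proof}

\begin{remark}
It is noted in \cite{Multipass} that the lower bound of \cite{BGZ} covers only one pass. Theorem~\ref{thm:coin} extends to $k$ passes by a standard device. Guess the states at the ends of the first $k-1$ passes, and run all passes in parallel. This writes the acceptance indicator as a sum of $w^{k-1}$ one-pass indicators with $w^k$ states each. Hence $w^{4k-3}\ge c/(n\beta^3)$, and the threshold $a=1/3$ persists for every constant number of passes.
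\end{remark}

\subsection{Open Questions}

For $d>1$ we have determined the order of $\cE(n,d,b)$ only when $\Lambda$ is bounded, which includes the range $b\le\frac12\log n+O(1)$. Elsewhere our bounds differ by the factor $\Lambda$, and coding across coordinates may remove part of it. We have not optimized the constants, which are large, and our estimator is not exactly unbiased. It would also be interesting to know whether exchangeable data allow error $\mathrm{poly}(b)\,4^{-b}$ on every tree.

\appendix

\section{Additional Proof}\label{app}

We complete the proof of Theorem~\ref{thm:coin} by showing that $n^{3a-1+o(1)}$ messages suffice when $\beta=n^{-a}$ and $1/3<a<1/2$. We use the following result of \cite{BGZ}: for every fixed $a'<1/3$, the coin problem with $m$ coins of bias $m^{-a'}$ can be solved in one pass with $O(\log m)$ states.

Let $k$ be odd with $k\beta\le1$. View a block of $k^2$ coins as signs $\pm1$, and let $T$ be their sum. For a large integer constant $L$, put $\phi(T)=\operatorname{sign}\sin(\pi T/(2Lk))$. Since $T$ is odd, $\phi(T)=\pm1$. The function $\phi$ is odd, equals 1 on $(0,2Lk)$, and is computed by a counter modulo $4Lk$.

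Let $p_0$ be the law of $T$ for fair coins, and let $\tau=\operatorname{artanh}(2\beta)\in[2\beta,3\beta]$. For coins of bias $\beta$,
\[\E\phi(T)=2(1-4\beta^2)^{k^2/2}\sum_{z>0}\phi(z)\sinh(\tau z)\,p_0(z).\]
The prefactor is bounded below by a positive constant. With $\phi$ replaced by 1, the sum is at least $\tau\sum_{z>0}zp_0(z)\ge c\tau k$. The terms with $z>2Lk$ have total absolute value at most $\tau\sum_{z>2Lk}ze^{3z/k}p_0(z)$. By (H1), this is at most $c\tau k/4$ for the same $c$ when $L$ is large.

So $\phi(T)$ is a coin of bias $\Omega(k\beta)$, whose sign is that of the original bias. The bias can be lowered to any smaller value by flipping the coin at random.

Fix a small $\eta>0$ and take $k$ of order $n^{3a-1+\eta}$. The blocks supply $m=\Theta(n^{3-6a-2\eta})$ independent coins of bias $\Omega(n^{2a-1+\eta})$. Since
\[\frac{1-2a-\eta}{3-6a-2\eta}<\frac13,\]
the protocol of \cite{BGZ} identifies the sign for large $n$. Running it together with the block counter takes $O(k\log n)$ states. As $\eta$ is arbitrary, the claim follows. \qed

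\end{document}
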